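# Long-Range Style Identification under Inexact Differential Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content-style differential independence (CSDI) requires content and style to move the data in orthogonal directions. When it holds exactly, it identifies style even if the two factors are statistically dependent. When the angle is off by $\xi$, existing theory bounds only the rate at which content leaks into the learned style, so the guarantee is lost over content changes of size $1/\xi$. We determine when this accumulation can be avoided for generators that are random, isotropic and short-range dependent in content. If content has at least three dimensions and $\xi$ is small, style can be recovered with error $O(\xi)$ at every content distance. The learner needs content only up to an unknown reparameterization and does not know the law of the generator. With one or two content dimensions, every learner can fail at long range, however small $\xi$ is. The order $\xi$ is optimal, and isotropy cannot be weakened to orthogonality in expectation. The proof is a multiscale synchronization argument on the diffeomorphism group of the style space.

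## 1. Introduction

Multi-domain generative models describe a sample by a shared content variable and a domain-specific style variable. Counterfactual generation and domain translation change one of the two and keep the other. The changes of interest are usually large: an animal's breed should survive a complete change of pose. A useful identifiability guarantee must therefore compare styles at contents that are far apart.

### 1.1 Existing Approaches and Challenges

Style has been identified through statistical independence (Kong et al., 2022; Shrestha & Fu, 2025) and through Jacobian sparsity (Yan et al., 2023). Timilsina et al. (2026) replaced both with CSDI. Their proof shows that the learned style has zero derivative with respect to content, and then integrates.

Real generators are at best approximately orthogonal. For an angle defect $\xi$, Timilsina et al. (2026, Theorem 3.6) bound that derivative by a multiple of $\sin\xi$. Integrating gives an error of order $\xi r$ at content distance $r$, and this is unavoidable if the violation keeps pushing the style in one direction. The usual justification of orthogonality, however, is that nature chooses influence directions at random (Gresele et al., 2021; Ghosh et al., 2023). Random violations might cancel. This leads to our question: *can inexact differential independence identify style across arbitrarily large changes of content?*

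### 1.2 Contributions

The answer depends on the content dimension $d_C$.

*(i) Identifiability at all distances.* For $d_C\ge3$, we construct a learner whose style error is $O(\xi)$ with high probability, uniformly in the content distance (Theorem 3.5). No orthogonality relation has to hold exactly, and the angle bound may fail on a small fraction of the content space.

*(ii) Sharpness.* For $d_C\le2$, no learner has such a guarantee, and for $d_C\ge3$ the order $\xi$ cannot be improved (Theorem 3.6). In every dimension, a violation that merely has mean zero can destroy identifiability (Proposition 3.7).

## 2. Background

### 2.1 Multi-Domain Content-Style Model

Data in domain $n$ are generated as
$$\mathbf x^{(n)}=g(c,s^{(n)}),\qquad c\in\mathbb R^{d_C},\quad s^{(n)}\in\mathcal S,$$
where $g$ is a smooth embedding into $\mathbb R^d$ with image $\mathcal X$. Content and style may be dependent. The style space $\mathcal S$ is a compact connected smooth manifold of dimension $d_S\ge1$, possibly with boundary, such as a ball, a sphere or a torus. We call $F_c=g(c,\mathcal S)$ the *fiber* of $c$ and write $J_c,J_s$ for the two Jacobian blocks.

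Fix an embedding $\mathcal S\subset\mathbb R^m$, with induced metric $\mathsf e$. If $\mathcal S$ has a boundary, take it to be one half of a closed submanifold that is symmetric in a hyperplane. For $u:\mathcal S\to\mathbb R^m$, let $\|u\|$ be the $L^2$ norm under normalized volume.

### 2.2 Content-Style Identifiability

**Content.** Earlier work identifies content up to an unknown invertible map, from paired views (von Kügelgen et al., 2021) or from domain variability (Shrestha & Fu, 2025; Timilsina et al., 2026). We take this conclusion as given. A *learner* sees $\mathcal X$, its partition into fibers, and a reference fiber $F_0$. It may randomize. It sees neither content nor style coordinates.

**Style.** The learner returns an encoder $\widehat s$ that maps each fiber bijectively onto a common set. Put $\delta=\widehat s\circ g(0,\cdot)$ and
$$\operatorname{err}(c)=\big\|\delta^{-1}\circ\widehat s\circ g(c,\cdot)-\mathrm{id}\big\|.\tag{1}$$
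This is the counterfactual error: it measures how far the true style moves when content changes from $c$ to $0$ with the learned style held fixed. Exact identifiability, $\widehat s=\delta(s)$, corresponds to $\operatorname{err}\equiv0$.

**Limitations.** If a learned generator has the correct content and exactly orthogonal blocks, its content directions are the orthogonal complements of the fibers. Under inexact CSDI these complements need not be integrable, and then no such generator exists. A different learner is needed.

## 3. Proposed Method

### 3.1 Inexactly Orthogonal Content and Style

We treat $g$ as random and let the learner see one realization. Let $G$ be the Gram field of the full Jacobian, that is, the metric that $g$ induces on $\mathbb R^{d_C}\times\mathcal S$. Let $J_c^\perp$ be the part of $J_c$ orthogonal to the range of $J_s$. The *content metric* $Q_c(v)$ is the average of $|J_c^\perp v|^2$ over $F_c$ under its Riemannian volume.

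**Assumption 3.1 (Conditioning).** Almost surely, all singular values of $J_c^\perp$ and $J_s$ lie in $[1/K,K]$, the fiber metric $J_s^\top J_s$ has $s$-derivative bounded by $K$, and $Q_c$ is $K$-Lipschitz in $c$.

**Assumption 3.2 (Isotropic Mechanism).** The law of $G$ is invariant under Euclidean isometries of $c$. The restrictions of $G$ over two content sets at distance at least $1$ are independent.

**Assumption 3.3 (Inexact CSDI).** With probability at least $1-\rho$, the smallest principal angle between the ranges of $J_c$ and $J_s$ is at least $\pi/2-\xi$ at every $(c,s)$ with $|c|\le1$.

**Remark 3.4.** Content is measured in units of the dependence range. No symmetry or mixing is assumed in $s$, and the fiber geometry may vary by order one from content to content. For an example, take $g=(c,s,f_1/\sqrt N,\dots,f_N/\sqrt N)$. Let the $f_i$ be i.i.d. smooth fields, uniformly bounded in $C^2$, and isotropic with unit range in $c$. Then $J_s^\top J_c$ is an average of $N$ centered Lipschitz fields, and the assumptions hold with $\xi=O(N^{-1/2})$ for each fixed $\rho$.

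### 3.2 Identifiability Result

**Theorem 3.5 (Long-Range Identifiability of Style).** *Let $d_C\ge3$, $K\ge1$ and $\eta>0$. There are $\xi_0,\rho,C_*>0$, depending only on $d_C,\mathcal S,K,\eta$, with the following property. For every $\xi\in(0,\xi_0]$ there is a learner such that, for every random generator satisfying Assumptions 3.1–3.3,*
$$\inf_{c\in\mathbb R^{d_C}}\ \mathbb P\big[\operatorname{err}(c)\le C_*\xi\big]\ \ge\ 1-\eta .$$
*The encoder is a $C^1$ diffeomorphism on every fiber.*

The learner is given in Section 4 and the proof in Appendix B.

The theorem does not use the latent distribution. For any fixed content law, however widely spread, the expected fraction of contents with error above $C_*\xi$ is at most $\eta$. At the other contents, the root-mean-square counterfactual error is $O(\xi)$ in every domain with bounded conditional style density.

### 3.3 Impact of Content Dimension and Anisotropy

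Let $\mathcal R(r)$ equal $r$ if $d_C=1$, $\log r$ if $d_C=2$, and $1$ if $d_C\ge3$.

**Theorem 3.6 (Lower Bound).** *Suppose $\mathcal S$ has a nontrivial smooth circle action, as do spheres, tori and balls of dimension at least two. There are $K,d,C$, and for each $\rho>0$ a constant $C_\rho$, with the following property. For each $\xi\in(0,1]$, some random generator satisfying Assumptions 3.1–3.3 forces*
$$\mathbb P\big[\operatorname{err}(c)\le t\big]\le Ct\Big(1+\frac{C_\rho}{\xi\sqrt{\mathcal R(|c|)}}\Big)\qquad(|c|\ge2,\ t>0)$$
*for every learner, even one given the true content coordinates.*

For $d_C\le2$ the error thus reaches order one, whatever $\xi$ and $\rho$ are. For these style spaces, Theorem 3.5 holds exactly when $d_C\ge3$.

Isotropy implies $\mathbb E[J_s^\top J_c]=0$. This consequence alone is insufficient, because style transformations do not commute.

**Proposition 3.7 (Zero Mean Is Not Enough).** *Let $\mathcal S$ be the unit sphere in $\mathbb R^3$. For every $d_C$ and $\xi>0$ there are two random generators with the following properties. Both satisfy Assumption 3.1 with $K=1$ and Assumption 3.3 with $\rho=0$. Both have stationary unit-range Gram fields with $\mathbb E[J_s^\top J_c]=0$. For some $c$, every learner has $\mathbb P[\operatorname{err}(c)\ge1/2]\ge1/2$ under one of them.*

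Both results are proved in Appendix C.

## 4. Multiscale Implementation

Orthogonality lets the learner match nearby fibers with a small error. The learner then merges blocks of fibers and matches the blocks. Two blocks of width $L$ are compared through about $L^{d_C}$ local matches, each with weight $L^{1-d_C}$. This multiplies the error variance by $L^{2-d_C}$, which is the source of the threshold.

From now on $p=d_C$. Constants $C$ and $O(\cdot)$ depend only on $p,\mathcal S,K$. Juxtaposition of maps denotes composition.

**Sites.** The metric $Q$ on the set of fibers does not depend on coordinates, so the learner knows it and its distance $\ell$. The learner draws a Poisson process of fibers, called *sites*, with the volume of $Q$ as intensity. Each site receives a uniform label in $[0,1]$ and an i.i.d. sequence of uniform *marks* on its fiber.

Every choice below is from a compact set, and we take the lexicographically first element. Sites are ordered by label, and maps of $\mathcal S$ are compared along a fixed dense sequence. If a step is undefined, its output is $\mathrm{id}$ for a map and $\mathsf e$ for a metric.

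**Scales.** For constants $A,C_1$ and an integer $L_0$ fixed in Appendix B, set
$$L_j=2^jL_0,\qquad R_0=L_0^{100},\qquad R_{j+1}=L_jR_j,\qquad M_j=C_1^{j+1},$$
$$\varepsilon_0=8K^3R_0\xi,\qquad\varepsilon_{j+1}=L_j^{-1/4}\varepsilon_j,\qquad K_0=K,\qquad K_{j+1}=(1+L_j^{-1})K_j.$$
For large $L_0$ we have $K_j\le2K$ and $R_j\ge L_j^{100}$.

**State at level $j$.** Sites $z,w$ are *linked* if $\ell(z,w)\le R_j$. The learner stores a continuous metric $\mathsf g_z$ on $\mathcal S$ for each site, and a diffeomorphism $Y_{zw}$ for each link. It computes $Y_{zw}$ when $z$ has the smaller label, and sets $Y_{wz}=Y_{zw}^{-1}$ and $Y_{zz}=\mathrm{id}$.

Let $\mathcal D(\Lambda,M)$ be the set of $C^1$ diffeomorphisms $\psi$ of $\mathcal S$ with $|D\psi^{\pm1}|\le\Lambda$ and $M$-Lipschitz derivative. It is compact in $C^1$. The *admissible* maps at $z$ are
$$\mathcal A_z=\{\psi\in\mathcal D(4K^2,M_j):\ K_j^{-2}\mathsf e\le\psi^*\mathsf g_z\le K_j^2\mathsf e\}.$$

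**Level 0.** Consider the smooth diffeomorphisms $F_z\to\mathcal S$ that push the fiber metric to a metric obeying the fiber bounds of Assumption 3.1. Choose a chart $\phi_z$ in their $C^1$ closure, comparing maps along the marks. Let $\mathsf g_z$ be the pushed metric.

Call a curve in $\mathcal X$ *nearly horizontal* if it meets the fibers at angles at least $\pi/2-\xi$. Consider the maps $Y\in\mathcal A_z\mathcal A_w^{-1}$ for which every point of $F_w$ is joined to its image under $\phi_z^{-1}Y\phi_w$ by a nearly horizontal curve of length at most $2K^2R_0$. Choose $Y_{zw}$ in their closure.

**From level $j$ to level $j+1$.** We drop the index $j$ and use primes for level $j+1$, so that $R'=LR$.

*1. Weights.* Given positions of the sites in $\mathbb R^p$, let $\nu_b(z)\propto(R/10-|z-b|)_+$ be a probability vector on sites, or zero if no site is in range. With $v=(y-x)/(10L)$, define
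$$\mu_x=\operatorname*{avg}_{b\in B(x,R')}\nu_b,\qquad f_{xy}=\operatorname*{avg}_{b\in B(x,R')}\ \sum_{i=0}^{10L-1}\nu_{b+iv}\otimes\nu_{b+(i+1)v}.\tag{2}$$
The learner estimates positions as follows. Let $N_x$ be the set of sites with $\ell(x,z)\le8R'$. Choose $\chi:N_x\to\mathbb R^p$ with $\chi(x)=0$ to minimize $\max_{z,w}\big||\chi(z)-\chi(w)|-\ell(z,w)\big|$. Write $\tilde\mu_x,\tilde\mu_y,\tilde f_{xy}$ for (2) evaluated at these positions.

*2. Local fit.* Choose $\psi^x_z\in\mathcal A_z$ for $z\in N_x$ such that the residuals
$$V^x_{zw}=(\psi^x_z)^{-1}Y_{zw}\psi^x_w$$
satisfy $\|V^x_{zw}-\mathrm{id}\|\le\varepsilon$ on all links in $N_x$. If this is impossible, also choose a site in $N_x$ and waive the constraints on links with an endpoint within $\ell$-distance $11AR$ of it. Provided $\tilde\mu_x$ has mass one, set
$$\mathsf g'_x=\sum_z\tilde\mu_x(z)\,(\psi^x_z)^*\mathsf g_z.\tag{3}$$
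Averaging the metrics keeps Lipschitz constants from compounding across levels.

*3. New links.* For $\ell(x,y)\le R'$, put $T_z=(\psi^x_z)^{-1}\psi^y_z$. Choose $T_*$ among these maps so that more than half of their $\tilde\mu_y$-mass lies within $L^2\varepsilon$ of it. Let $\bar T_z=T_z$ if $\|T_z-T_*\|\le2L^2\varepsilon$, and $\bar T_z=T_*$ otherwise. Let $\bar V_{zw}=V^x_{zw}$ if $\|V^x_{zw}-\mathrm{id}\|\le\varepsilon$, and $\bar V_{zw}=\mathrm{id}$ otherwise. Take $Y'_{xy}$ to be an element of $\mathcal A'_x(\mathcal A'_y)^{-1}$ nearest in $L^2$ to
$$W=\sum_z\tilde\mu_y(z)\,\bar T_z+\sum_{z,w}\tilde f_{xy}(z,w)\,(\bar V_{zw}-\mathrm{id})\circ T_*.\tag{4}$$

**Encoder.** Let $x$ be the site nearest to $F_c$. Treat $F_c$ as an extra site at level 0 only, choosing its chart by comparing the inverse maps $\mathcal S\to\mathbb R^d$. Put $P^0_c=Y_{xc}\phi_c$ and $P^{j+1}_c=(\psi^x_x)^{-1}P^j_c$, using the level-$j$ fit. Let $o$ be the site nearest to $F_0$, and let $J$ be the first level at which $o$ and $x$ are linked. Using the level-$J$ link, define
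$$\widehat s|_{F_c}=(P_0^J)^{-1}\,Y_{ox}\,P_c^J:\ F_c\to F_0.\tag{5}$$

## 5. Related Works

**Identifiability from Jacobian Structure.** Orthogonal Jacobians are studied by Gresele et al. (2021), Ghosh et al. (2023) and Timilsina et al. (2026). Matthes et al. (2026) give conditions under which exact local disentanglement implies global disentanglement. Theorem 3.5 makes that passage with local errors present. Buchholz & Schölkopf (2024), Nelson et al. (2026) and Li et al. (2026) prove approximate identifiability in other models. We know of no earlier bound for inexact CSDI that is uniform in content distance.

**Group Synchronization.** The closest mathematical result is due to Abbe et al. (2018). They prove long-range recovery on $\mathbb Z^p$, $p\ge3$, for compact matrix groups, and impossibility for $SO(2)$ on $\mathbb Z^2$. This mirrors the theorem of Mermin & Wagner (1966). Garban & Spencer (2022) build on their estimator, and Gao et al. (2021) develop the fiber-bundle view of synchronization.

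The estimator of Abbe et al. needs a known grid and independent noise whose mean is a scalar multiple of the identity. Here the group is infinite-dimensional and noncompact. The errors are dependent, their law is unknown, and they are correlated with the geometry from which positions are estimated. Our lower bound adapts the Gaussian mechanism behind their threshold.

**Multiscale Analysis.** Block constructions that tolerate an isolated defect are standard, and Abbe et al. use a multiscale scheme for $\mathbb Z_2$. We borrow the use of isotropy to cancel drift at every scale from the study of random environments (Bricmont & Kupiainen, 1991; Sznitman & Zeitouni, 2006).

## 6. Conclusion

For isotropic random generators, small violations of differential independence need not accumulate. Three content dimensions provide enough distinct routes between two contents to average the violations out, and two do not.

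**Limitations and Future Works.** The result is at the population level and assumes that content has been identified. The constants are large, the learner is not computationally efficient, and the encoder need not be continuous across fibers. We do not prove that training with a Jacobian penalty attains the same guarantee, or that the growth rates in Theorem 3.6 are tight for $d_C\le2$.

# Supplementary Materials

## A. Preliminaries

### A.1 Calculus Near the Identity

Put $\kappa=2/(d_S+4)$. The parameters will satisfy, at every level,
$$M^2L^{20}\varepsilon^\kappa\le1.\tag{6}$$
Call a map *tame* if it lies in $\mathcal D(O(1),O(M))$. A bounded number of compositions and inversions preserves tameness. Call a tame map $h$ *small* if $\|h-\mathrm{id}\|=O(L^2\varepsilon)$. Let $\Pi$ be the nearest-point projection onto $\mathcal S$, or onto its symmetric double if it has a boundary. Derivatives are extended by zero on normal vectors.

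**Lemma A.1.** *Assume (6), with $L$ large.*

*(a) Inversion, and composition on either side with a tame map, change $L^2$ distances between tame maps by bounded factors.*

*(b) A small map satisfies $\|h-\mathrm{id}\|_{C^1}=O(L^{-18}/M)$.*

*(c) For small $h,k$ and tame $H$, the following hold up to $O(L^{-10}\varepsilon)$ in $L^2$:*
$$hk-\mathrm{id}=(h-\mathrm{id})+(k-\mathrm{id}),\qquad Hh=H+DH\cdot(h-\mathrm{id}).$$

*(d) If $\bar h$ is a convex combination of small maps, then $\Pi\bar h$ is a small diffeomorphism and $\|\Pi\bar h-\bar h\|=O(L^{-10}\varepsilon)$.*

*Proof.* Part (a) follows from the Lipschitz bounds and a change of variables.

For (b), apply the interpolation inequality $\|u\|_{C^1}\le C(r^{-1-d_S/2}\|u\|+r\|u\|_{C^{1,1}})$, valid for $0<r\le1$, to $u=h-\mathrm{id}$. Taking $r=\|u\|^\kappa$ gives $\|u\|_{C^1}\le CM\|u\|^\kappa$, and (6) applies.

The remainders in (c) are at most $C\|h-\mathrm{id}\|_{C^1}\|k-\mathrm{id}\|$ and $CM\|h-\mathrm{id}\|_\infty\|h-\mathrm{id}\|$, respectively.

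For (d), $\Pi\bar h$ is $C^1$-close to the identity and has $O(M)$-Lipschitz derivative. By the symmetry of the double, it maps $\mathcal S$ into $\mathcal S$ and the boundary into the boundary. Hence it is a diffeomorphism. Each chord $h(s)-s$ is tangent at $s$ up to a quadratic error. So $|\Pi\bar h-\bar h|$ is at most $C$ times the average of $|h-\mathrm{id}|^2$, and (b) finishes the proof. ∎

### A.2 Large-Scale Geometry of Content

We use Theorem 1 of Armstrong et al. (2014), with the dual norm of $Q$ as Hamiltonian on the space of all fields obeying Assumption 3.1. For a stationary unit-range law, it gives a deterministic norm $\bar\ell$ such that
$$\mathbb P\big[|\ell(0,y)-\bar\ell(y)|\ge t\big]\le2e^{-t^2/(C|y|)}\tag{7}$$
whenever $|y|>1$ and $t\ge C|y|^{2/3}\log^{1/2}(1+|y|)$.

By isotropy, $\bar\ell$ is the Euclidean norm times a factor in $[1/K,K]$. Rescale the true content coordinates so that this factor is $1$. The learner is unaffected, and the dependence range remains $O(1)$. Below, balls and the weights $\mu_x,f_{xy}$ refer to these coordinates.

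Let $\Gamma_j(a)$ be the event that, inside $B(a,20R')$:

- $\big|\ell(z,w)-|z-w|\big|\le R^{4/5}$ for all points $z,w$;
- every ball of radius $R/100$ contains between $R^p/C$ and $CR^p$ sites.

Apply (7) on a unit net, recalling that $R'\le R^{1.01}$, and apply Poisson tail bounds on a net of mesh $R/1000$. For large $L_0$ this gives
$$\mathbb P[\Gamma_j(a)\text{ fails}]\le L^{-10p}.\tag{8}$$
On $\Gamma_j(a)$, for $x\in B(a,3R')$, the set $N_x$ lies in $B(x,9R')$ and contains all sites of $B(x,7R')$.

**Lemma A.2.** *Assume $\Gamma_j(a)$, and let $x,y\in B(a,3R')$ with $|x-y|\le2R'$.*

*(a) The weights are supported in $B(x,4R')$. The weight $f_{xy}$ has mass $10L$ and charges only links. For any vectors $\alpha_z$,*
$$\sum_{z,w}f_{xy}(z,w)(\alpha_w-\alpha_z)=\mu_y(\alpha)-\mu_x(\alpha),\qquad\text{where }\mu(\alpha)=\sum_z\mu(z)\alpha_z.$$

*(b) A ball of radius $O(R)$ has mass $O(L^{-p})$ under $\mu_x$ and $\mu_y$. The pairs with an endpoint in it have $f_{xy}$-mass $O(L^{1-p})$.*

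*(c) Moving $x$, $y$ and the sites by at most $\lambda R$, with $\lambda$ small, changes the weights by $O(L\lambda)$ in total variation.*

*(d) If $x,y$ are sites, the learner's weights are within $O(L^{-19})$ of the true weights.*

*Proof.* Part (a) follows from $|v|\le R/5$ and telescoping in (2). For (b), the density of each point $b+iv$ is $O((R')^{-p})$. For (c), the normalizing sum of $\nu_b$ is at least $R^{p+1}/C$, while $O(R^p)$ of its terms change, each by $O(\lambda R)$.

For (d), translate $x$ to $0$. The true positions compete in the minimization defining $\chi$, so $\chi$ distorts Euclidean distances by at most $\omega=2R^{4/5}$. By polarization,
$$\langle\chi(z),\chi(w)\rangle=\langle z,w\rangle+O(R'\omega).$$
Choose sites $z_i$ within $R/100$ of $R'e_i$. The linear map sending each $z_i$ to $\chi(z_i)$ is then within $O(\omega/R')$ of an orthogonal map $\Omega$. Taking $w=z_i$ gives $\chi(z)=\Omega z+O(\omega)$. The weights are invariant under isometries, so (c) applies with $\lambda=O(R^{-1/5})=O(L^{-20})$. ∎

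## B. Proof of Theorem 3.5

We choose $A$, then $C_1$, then $L_0$ large, and finally $\xi_0$ and $\rho$ small. No implicit constant depends on $C_1$ or $L_0$. Since
$$M_j^2L_j^{20}\varepsilon_j^\kappa\le C_1^2L_0^{20}\varepsilon_0^\kappa\,\big(2^{20}C_1^2L_0^{-\kappa/4}\big)^j,$$
these choices give (6) at all levels. They also give $\sum_jL_j\varepsilon_j\le2L_0\varepsilon_0$.

**Step 1 (Hidden charts and the induction).** We attach to each site and level a map $\theta_z$ from true to stored style coordinates. The learner does not know it. At level 0, let $\theta_z=\phi_z\circ g(z,\cdot)$.

Given level $j$, put $h^x_z=\theta_z^{-1}\psi^x_z$. Let $I_x$ be the set of $z\in\operatorname{supp}\mu_x$ such that more than half of the $\mu_x$-mass of the maps $h^x_w$ lies within $L^2\varepsilon$ of $h^x_z$. Define
$$H_x=\Pi\Big(\frac1{\mu_x(I_x)}\sum_{z\in I_x}\mu_x(z)h^x_z\Big).$$
Set $\theta'_x=H_x^{-1}$ if this exists and belongs to $\mathcal A'_x$, and $\theta'_x=\mathrm{id}$ otherwise.

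The *error* of a link is $U_{zw}=\theta_z^{-1}Y_{zw}\theta_w$, so that $U_{wz}=U_{zw}^{-1}$. A link is *bad* if $\|U_{zw}-\mathrm{id}\|$ or $\|U_{wz}-\mathrm{id}\|$ exceeds $\varepsilon_j$. We prove three statements at every level.

- **(I1)** $\mathrm{id},\theta_z\in\mathcal A_z$ and $Y_{zw}\in\mathcal A_z\mathcal A_w^{-1}$.
- **(I2)** The objects $\mathsf g_z,\theta_z,Y_{zw},U_{zw}$ are determined by $G$ and the labeled, marked sites in $B(z,AR_j)$. Their construction commutes with isometries of content.
- **(I3)** For every $a$, the probability that a bad link has an endpoint in $B(a,R_j)$ is at most $L_j^{-3p}$.

At level 0, each smooth candidate chart, composed with $g(z,\cdot)$, is an isometry between two uniformly elliptic metrics with bounded first derivatives. The transformation law of the Christoffel symbols bounds its second derivatives. The candidates therefore have compact closure, and (I1) holds for large $C_1$. At later levels, (I1) holds by construction.

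For (I2), all choices use only intrinsic geometry, labels and marks, and $\mu_x$ is equivariant. Level 0 uses data within distance $CR_0$. Level $j+1$ uses level-$j$ objects and geometry within $CR_{j+1}$, where $C$ does not depend on $A$. It suffices to take $A\ge2C$. Note that $G$ together with the sites is again isotropic and of finite range.

For (I3) at level 0, suppose the angle bound holds over $B(a,CR_0)$. This fails with probability $O(R_0^p\rho)\le L_0^{-3p}$. Following an $\ell$-geodesic at fixed true style shows that $\theta_z\theta_w^{-1}$ is a candidate for $Y_{zw}$. Along any nearly horizontal curve, both $J_c\dot c$ and $J_c\dot c+J_s\dot s$ have fiber component at most $\tan\xi\,|J_c^\perp\dot c|$. Hence $|\dot s|$ is at most $2K\tan\xi$ times the speed, and
$$\|U_{zw}^{\pm1}-\mathrm{id}\|_\infty\le4K^3R_0\tan\xi\le\varepsilon_0.$$

We now assume (I3) at level $j$ and fix $a$.

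**Step 2 (Cancellation of errors).** Let $u_{zw}=U_{zw}-\mathrm{id}$ on links that are not bad, and $u_{zw}=0$ otherwise. For deterministic points $x,y$ as in Lemma A.2, define
$$Z(x,y)=\sum_{z,w}f_{xy}(z,w)u_{zw}=\int k(b)\,\bar u(b,b+v)\,db,$$
where $\bar u(b,b')=\sum_{z,w}\nu_b(z)\nu_{b'}(w)u_{zw}$. By (2), the kernel $k$ is deterministic, has integral $10L$, is $O(L(R')^{-p})$, and is supported in $B(x,3R')$. Also $\|\bar u\|\le\varepsilon$ always.

The point reflection exchanging $b$ and $b'$ gives $\mathbb E\bar u(b,b')=\mathbb E\bar u(b',b)$, by (I2). Lemma A.1(c) gives $u_{zw}+u_{wz}=O(L^{-10}\varepsilon)$. Therefore $\|\mathbb EZ\|=O(L^{-9}\varepsilon)$.

Split the integral into $O(L^p)$ cubes of side $10AR$. Each contributes a vector of norm $O(L^{1-p}\varepsilon)$. By (I2), the cubes fall into $2^p$ classes with independent contributions in each class. Independent centered Hilbert-space vectors with $\|X_i\|\le b_i$ satisfy
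$$\mathbb P\Big[\big\|\textstyle\sum_i X_i\big\|\ge t\Big]\le2\exp\Big(-t^2\big/\big(2\textstyle\sum_i b_i^2\big)\Big)$$
(Pinelis, 1994). Here $\sum b_i^2=O(L^{2-p}\varepsilon^2)=O(\varepsilon^2/L)$, because $p\ge3$. Thus
$$\mathbb P\big[\|Z(x,y)\|>\tfrac12L^{-1/3}\varepsilon\big]\le Ce^{-L^{1/3}/C}.$$

Let $E$ be the event that $\Gamma_j(a)$ and the following both hold.

- **(E1)** The endpoints of bad links that lie in $B(a,15R')$ form a set of diameter at most $10AR$.
- **(E2)** $\|Z(x,y)\|\le L^{-1/3}\varepsilon$ for all $x,y$ as in Lemma A.2.

For (E1), cover $B(a,15R')$ by $O(L^p)$ balls of radius $R$. A failure requires bad links at two balls so distant that the two events are independent. By (I3), this has probability $O(L^{2p}L^{-6p})$. For (E2), take a union bound over a net of $O(L^{8p})$ pairs with mesh $L^{-3}R$, and extend to all pairs by Lemma A.2(c). With (8),
$$\mathbb P[E\text{ fails}]\le L^{-10p}+CL^{-4p}+CL^{8p}e^{-L^{1/3}/C}\le(2L)^{-3p}.$$

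It remains to show that, on $E$, no level-$(j+1)$ link $(x,y)$ with an endpoint in $B(a,R')$ is bad. Such a pair satisfies the hypotheses of Lemma A.2.

**Step 3 (The new charts are admissible).** This step uses only $\Gamma_j(a)$ and (E1). The local fits at $x$ and $y$ exist: take $\psi_z=\theta_z$ and, if needed, waive the constraints around an endpoint of a bad link.

Three balls of radius $12AR$ contain the endpoints in (E1) and the two waived regions that the learner actually chose. Enlarge their radii by $R$, and replace any two that meet by a ball containing both. This leaves at most three disjoint balls of radius $O(R)$. Call a site *clean* if it lies outside them.

Any two clean sites in $B(x,4R')$ are joined by a curve of length $O(R')$ in $B(x,5R')$ that detours around these balls. Sites close to the curve form a chain of $O(L)$ links, none bad or waived. On each such link,
$$V^x_{zw}=(h^x_z)^{-1}U_{zw}h^x_w,$$
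and both $V^x_{zw}$ and $U_{zw}$ are within $\varepsilon$ of the identity. Lemma A.1(a) gives
$$\|h^x_z-h^x_w\|=O(L\varepsilon)\qquad\text{for all clean }z,w\in B(x,4R').\tag{9}$$

Clean sites have $\mu_x$-mass $1-O(L^{-p})$. So $I_x$ contains every clean site in $\operatorname{supp}\mu_x$, and every $h^x_z$ with $z\in I_x$ is within $L^2\varepsilon$ of a clean one. Apply Lemma A.1(d) after composing on the right with the inverse of one clean $h^x_w$. It shows that $H_x$ is tame and differs from its defining average by $O(L^{-10}\varepsilon)$.

Put $\alpha_z=h^x_zH_x^{-1}-\mathrm{id}$ for clean $z\in B(x,4R')$, and $\alpha_z=0$ otherwise. The unclean members of $I_x$ shift the average by $O(L^{2-p}\varepsilon)$. Hence
$$\|\alpha_z\|=O(L\varepsilon),\qquad\|\mu_x(\alpha)\|=O(\varepsilon/L).\tag{10}$$

By (3),
$$(H_x^{-1})^*\mathsf g'_x=\sum_z\tilde\mu_x(z)\,(h^x_zH_x^{-1})^*\theta_z^*\mathsf g_z.$$
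By (I1) and Lemma A.1(b), each clean term lies between $K_j^{-2}\mathsf e$ and $K_j^2\mathsf e$, up to a factor $1+O(L^{-18})$. The other terms are bounded and have total weight $O(L^{-3})$. So the sum lies between $K_{j+1}^{-2}\mathsf e$ and $K_{j+1}^2\mathsf e$.

The metric $\mathsf g'_x$ obeys the same bounds, so $|DH_x^{\pm1}|\le4K^2$. The derivative of $H_x^{-1}$ is $O(M_j)$-Lipschitz, and we choose $C_1$ above this implicit constant. Thus $H_x^{-1}\in\mathcal A'_x$, and $\theta'_x=H_x^{-1}$.

The same argument applies at $y$. Write $\beta_z$ for the analogue of $\alpha_z$.

**Step 4 (The new link is accurate).** The target is $T=\theta'_x(\theta'_y)^{-1}=H_x^{-1}H_y$. The linear operator $\mathcal Lu=(D(H_x^{-1})\cdot u)\circ H_y$ has norm $O(1)$ on $L^2$. For clean sites in the supports of the weights,
$$T_z=H_x^{-1}(\mathrm{id}+\alpha_z)^{-1}(\mathrm{id}+\beta_z)H_y,\qquad V^x_{zw}T=H_x^{-1}(\mathrm{id}+\alpha_z)^{-1}U_{zw}(\mathrm{id}+\alpha_w)H_y.$$
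Every clean $T_z$ is thus within $O(L\varepsilon)$ of $T$. It follows that $T_*$ exists, that $\|T_*-T\|\le L^2\varepsilon+O(L\varepsilon)$, and that no clean term of (4) is trimmed.

By Lemma A.1(c), the following hold at clean sites up to $O(L^{-10}\varepsilon)$:
$$\bar T_z-T=\mathcal L(\beta_z-\alpha_z),\qquad(\bar V_{zw}-\mathrm{id})\circ T_*=\mathcal L(u_{zw}+\alpha_w-\alpha_z).\tag{11}$$
In the second identity we also used Lemma A.1(b) to replace $T$ by $T_*$.

At an unclean site, both sides of the first identity are $O(L^2\varepsilon)$. At a pair with an unclean endpoint, both sides of the second are $O(L\varepsilon)$. By Lemma A.2(b), these terms contribute $O(L^{2-p}\varepsilon)=O(\varepsilon/L)$ in total. By Lemma A.2(d), passing from the learner's weights to the true weights costs less than this.

Summing (11) and using Lemma A.2(a), the two occurrences of $\mu_y(\alpha)$ cancel:
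$$W-T=\mathcal L\big(\mu_y(\beta)-\mu_x(\alpha)+Z(x,y)\big)+O(\varepsilon/L).$$
By (10) and (E2), $\|W-T\|=O(L^{-1/3}\varepsilon)$. Since $T\in\mathcal A'_x(\mathcal A'_y)^{-1}$, we have $\|Y'_{xy}-T\|\le2\|W-T\|$. Lemma A.1(a) now gives
$$\|(U'_{xy})^{\pm1}-\mathrm{id}\|\le CL^{-1/3}\varepsilon\le L^{-1/4}\varepsilon=\varepsilon'.$$
This proves (I3) at level $j+1$.

**Step 5 (The encoder).** Fix $c$. Consider the event that, for both $a=0$ and $a=c$:

- the angle bound holds over $B(a,CR_0)$;
- for every $j$, $\Gamma_j(a)$ holds and no bad level-$j$ link has an endpoint in $B(a,15R_{j+1})$.

By (8) and (I3), it fails with probability at most $C\sum_jL_j^{-2p}$. This is at most $\eta$ for large $L_0$.

On this event, the fits at the sites $x,o$ in (5) never waive a constraint, so Step 3 applies with every site clean. Indicating levels by superscripts, the map
$$(\theta^{j+1}_x)^{-1}(\psi^x_x)^{-1}\theta^j_x=H_x(h^x_x)^{-1}$$
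is within $O(L_j\varepsilon_j)$ of the identity, by (10). By Step 1, $(\theta^0_x)^{-1}P^0_c\,g(c,\cdot)$ is within $\varepsilon_0$ of the identity. The same statements hold at $o$, and the level-$J$ link $(o,x)$ is not bad.

The encoder is the identity on $F_0$, so $\delta=g(0,\cdot)$. Inserting the hidden charts into (5) expresses $\delta^{-1}\widehat s\,g(c,\cdot)$ as a composition with at most five factors per level. Each level-$j$ factor is tame and within $O(L_j\varepsilon_j)$ of the identity. By Lemma A.1(b), its Lipschitz constant is $1+O(L_j^{-18})$, so the product of all these constants is bounded.

Repeated use of $\|hk-\mathrm{id}\|\le\operatorname{Lip}(h)\|k-\mathrm{id}\|+\|h-\mathrm{id}\|$ yields
$$\operatorname{err}(c)\le C\sum_jL_j\varepsilon_j\le2CL_0\varepsilon_0=C_*\xi,$$
with $C_*$ independent of $c$. ∎

## C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 3.6

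Let $r_\tau$, $\tau\in\mathbb R/2\pi\mathbb Z$, be the circle action, which we may take to be effective. Let $X$ be its vector field, and fix an invariant metric on $\mathcal S$. For a smooth vector field $a$ on $\mathbb R^p$, define
$$G_a(\dot c,\dot s)=|\dot c|^2+\big|\dot s+\langle a(c),\dot c\rangle X(s)\big|^2.$$
Its content metric is Euclidean and its fiber metric is fixed, so Assumption 3.1 holds with a fixed $K$. The tangent of its angle defect is at most $|a||X|$. The map $\Phi_\varphi(c,s)=(c,r_{\varphi(c)}s)$ pulls $G_b$ back to $G_{b+\nabla\varphi}$.

Take $a=\sigma\,k*\mathsf W$, where $\mathsf W$ is $\mathbb R^p$-valued white noise. Here $k$ is smooth and radial, has integral $1$, and is supported in $B(0,1/3)$. Then $G_a$ satisfies Assumption 3.2. It satisfies Assumption 3.3 if $\sigma=c_\rho\xi$ with $c_\rho>0$ small enough.

Projecting in Fourier space parallel and perpendicular to the frequency gives $a=\nabla\varphi+b$. The fields $\nabla\varphi$ and $b$ are smooth, Gaussian and independent. With $\varphi(0)=0$, we have for $|c|\ge2$
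$$\operatorname{Var}\varphi(c)=\frac{\sigma^2}{(2\pi)^p}\int|\widehat k(\omega)|^2\,\frac{|e^{i\langle\omega,c\rangle}-1|^2}{|\omega|^2}\,d\omega\ \ge\ \frac{\sigma^2\,\mathcal R(|c|)}{C}.\tag{12}$$
The inequality follows by restricting the integral to a fixed ball on which $|\widehat k|\ge1/2$.

Every smooth Riemannian manifold embeds isometrically in a Euclidean space whose dimension depends only on its own (Nash, 1956). Choose such an embedding $\iota_b$ of $G_b$, measurably in $b$ by the Jankov–von Neumann selection theorem. Set $g=\iota_b\circ\Phi_\varphi$. Its Gram field is $G_a$, while its image, fibers and content coordinates depend only on $b$.

In the coordinates $\iota_b$, the learner's counterfactual map from $F_c$ to $F_0$ is therefore a map $\Psi:\mathcal S\to\mathcal S$ independent of $\varphi$. Moreover,
$$\operatorname{err}(c)=\|\Psi r_{\varphi(c)}-\mathrm{id}\|\ge C^{-1}\|\Psi-r_{-\varphi(c)}\|.$$
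The map $\tau\mapsto r_\tau$ is an injective immersion of the circle into $L^2$, hence bi-Lipschitz. Given $\Psi$, the event $\operatorname{err}(c)\le t$ thus confines $\varphi(c)$ modulo $2\pi$ to an arc of length $Ct$. A Gaussian of variance $V$, reduced modulo $2\pi$, has density at most $C(1+V^{-1/2})$. Together with (12), this proves the theorem. ∎

### C.2 Proof of Proposition 3.7

Let $f$ be a nonconstant smooth isotropic stationary field of unit range, uniformly bounded in $C^2$. A mollified bounded function of mollified white noise will do. Let $E_1,E_2\in\mathfrak{so}(3)$ be noncommuting. For small $\sigma$, put
$$\Xi=\sigma(fE_1+\partial_1f\,E_2),\qquad h=e^\Xi.$$
We have $h^{-1}\partial_1h=\partial_1\Xi-\tfrac12[\Xi,\partial_1\Xi]+O(\sigma^3)$. Stationarity gives $\mathbb E[f\,\partial_1^2f]=-\mathbb E[(\partial_1f)^2]$, and so
$$\mathbb E[h^{-1}\partial_1h]=\sigma^2\,\mathbb E[(\partial_1f)^2]\,[E_1,E_2]+O(\sigma^3)\ne0.$$
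For $i\ge2$, reflection of $c_i$ gives $\mathbb E[h^{-1}\partial_ih]=0$. Since $h=I+O(\sigma)$, the linear equation $\mathbb E[h^{-1}vh]=-\mathbb E[h^{-1}\partial_1h]$ has a nonzero solution $v\in\mathfrak{so}(3)$ of size $O(\sigma^2)$.

Put $\Omega(c)=e^{c_1v}h(c)$ and consider
$$g_0(c,s)=(c,s),\qquad g_1(c,s)=(c,\Omega(c)s).$$
The Gram field of $g_1$ is $|\dot c|^2+|\dot s+\sum_i\dot c_i\,a_is|^2$, where
$$a_i=\Omega^{-1}\partial_i\Omega=h^{-1}\partial_ih+\mathbf 1_{i=1}\,h^{-1}vh.$$
These fields are stationary, of unit range, centered, and surely $O(\sigma)$. For small $\sigma$, both generators therefore meet the stated conditions.

The two generators have the same image and fibers. Their true counterfactual maps from $c$ to $0$ are $I$ and $\Omega(0)\Omega(c)^{-1}$. Choose $c$ so that $e^{c_1v}$ is a half-turn. The two maps are then at $L^2$ distance $\sqrt{8/3}-O(\sigma)>1$. Any output of the learner has error at least $1/2$ for one of them, and the claim follows. ∎
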